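\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\rp}{r_{\mathrm{post}}}
\newcommand{\rk}{r_{\mathrm{known}}}

\title{Watermarking Tabular Data Without Knowing the Generator:\\
Minimax Robustness for Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how robust a tabular watermark can be if it is added after generation, without knowledge of the generator, and must be statistically undetectable. The table has $n$ i.i.d.\ rows on a torus of fixed dimension $p$, with an unknown $s$-H\"older log-density, and each key marks one table. The marked table must be close in total variation to a genuine one. The detector sees $r$ resampled rows with Gaussian noise of size $\sigma$ on every entry. We find the smallest possible $r$ over all schemes, up to constants for $\sigma\le\max\{n^{-1/p},n^{-1/(2s)}\}$ and up to logarithms for all larger $\sigma$ below a constant. In particular, a bounded number of rows suffices if and only if $\sigma=O(n^{-\gamma})$, where $\gamma=\frac1p+\frac{(p-2s)_+}{2p\min(s,2)}$. This equals the threshold for a known generator exactly when $s\ge p/2$. The watermark attaining it moves groups of nearby rows toward a green list while preserving volume and low-order moments. The converse rests on a rigidity theorem, which bounds how far any procedure can move a sample from an unknown density without being noticed.
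\end{abstract}

\section{Introduction}
Synthetic tables from generative models increasingly stand in for medical, financial and census records. Once released, they are subsampled, perturbed and passed on, and their origin is easily lost. A watermark lets the holder of a secret key recognize such data. Since tables exist to be analyzed, the mark should not change the outcome of the analysis: to anyone without the key, the marked table should look like a genuine sample.

For text, guarantees of this kind are obtained by controlling the sampler \cite{cgz,kuditipudi}. Some tabular watermarks also act during generation \cite{tabwak,muse}. Many others are \emph{post-hoc}: they edit a finished table and need no access to the generator (Appendix~\ref{app:related} discusses related works). He, Yu, Ren, Wu and Cheng \cite{he} gave this approach a statistical basis. A continuous density is nearly flat at fine scales, so entries can be moved into $m$ short ``green list'' intervals without knowing the density. They note that the choice of $m$ depends on smoothness and leave this for future work. The choice matters, because noise erases fine intervals and coarse intervals visibly change the data.

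Behind it lies a question about all post-hoc schemes: \emph{how much robustness is lost by not knowing the generator?} We answer it for $n$ i.i.d.\ rows with an $s$-H\"older log-density on a torus of fixed dimension $p$, with one table per key. Robustness is measured by the number of resampled rows needed for detection when every entry receives Gaussian noise of size $\sigma$. Our contributions are the following.

\begin{itemize}
\item \textbf{The minimax rate:} One formula gives the optimal number of rows for all $\sigma$ below a constant (Theorem~\ref{thm:main}). It is tight up to constants for $\sigma\le\max\{n^{-1/p},n^{-1/(2s)}\}$, and up to logarithms otherwise. For detection from boundedly many rows, knowing the generator improves the tolerable noise by a power of $n$ if $s<p/2$, and by at most a constant factor if $s\ge p/2$.
\item \textbf{An undetectable post-hoc watermark:} We give a green list scheme that edits one column, leaves sample means and covariances exactly unchanged, and has a finite-sample test. It attains the rate for $\sigma\le n^{-1/(2s+p)}$, and a second scheme covers larger noise. Its rows are edited jointly. With small error levels, schemes that edit rows separately tolerate only $\sigma=O(n^{-1/4})$ from boundedly many rows, which is polynomially suboptimal when $p>4$ and $s>2$.
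\item \textbf{Rigidity of i.i.d.\ samples:} For each $d\le n^{-1/p}$, an undetectable editor can move only $O(\sqrt n\,d^{-s})$ rows by distance $d$. This holds up to reordering, for a worst-case density, and outside an event of probability about the allowed total variation distance (Theorem~\ref{thm:rigid}). No assumption is made on the editor's form or running time.
\end{itemize}

\section{Watermarking Tabular Data from an Unknown Generator}
\subsection{Problem Statement}
Rows lie in the torus $\mathbb T^p=[0,1)^p$, with Euclidean distance $|x-y|$ modulo $1$. Fix $p\ge1$ and $s,A>0$. The norm $\|u\|_{C^s}$ is the largest supremum of a derivative of $u$ of order at most $\lceil s\rceil-1$, plus the largest H\"older constant, with exponent $s+1-\lceil s\rceil$, of a derivative of order $\lceil s\rceil-1$. The table $\X=(X_1,\dots,X_n)$ has i.i.d.\ rows with a density in
\[
\cF=\{\text{densities } f \text{ on }\mathbb T^p:\ \|\log f\|_{C^s}\le A\}.
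\]

A \emph{post-hoc scheme} consists of a random key $K$ independent of $\X$, an editor that maps $(\X,K)$ to a table $\Y\in(\mathbb T^p)^n$, and a detector that holds $K$. The editor and detector may be randomized. They may depend on every parameter of the problem except $f$. The attacker releases
\begin{equation}\label{eq:attack}
Z_j=Y_{i_j}+\xi_j \pmod 1,\qquad j=1,\dots,r,
\end{equation}
where the indices $i_j$ are uniform on $\{1,\dots,n\}$, $\xi_j\sim N(0,\sigma^2I_p)$, and all are independent. Equivalently, the attacker fits a kernel density estimate to $\Y$ and draws $r$ new rows from it. Fix $\alpha,\beta,\eta>0$ with $\alpha+\beta+\eta<1$. We require:
\begin{enumerate}
\item[i)] \textbf{Undetectability.} For every $f\in\cF$, the law of $\Y$, averaged over the key, is within total variation distance $\eta$ of $f^{\otimes n}$.
\item[ii)] \textbf{Validity.} Every fixed list of $r$ rows is flagged with probability at most $\alpha$.
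\item[iii)] \textbf{Robustness.} For every $f\in\cF$, the rows \eqref{eq:attack} are flagged with probability at least $1-\beta$.
\end{enumerate}
Condition i) protects against an observer who knows $f$ and has unlimited computation. Let $\rp(n,\sigma)$ be the least $r\ge1$ for which such a scheme exists. For comparison, let $\rk(n,\sigma)$ be the least $r\ge1$ such that each $f\in\cF$ has its own scheme satisfying i)--iii) for that $f$.

Constants $c,C>0$ depend only on $p,s,A,\alpha,\beta,\eta$, and $n$ is always larger than such a constant. Put $h=n^{-1/p}$, $\bar\sigma=\max(\sigma,h)$, $s_*=\min(s,2)$, and
\begin{equation}\label{eq:R}
R(n,\sigma)=n\bar\sigma^{p}\cdot\max\Big\{1,\ \min\Big\{\sqrt n\,\bar\sigma^{s}\Big(\frac{\sigma}{\bar\sigma}\Big)^{s_*},\ \bar\sigma^{-p/2}\Big\}\Big\}.
\end{equation}

\begin{theorem}[Minimax robustness]\label{thm:main}
There is a constant $\sigma_0>0$ such that, for all $0<\sigma\le\sigma_0$,
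\[
c\,n\bar\sigma^p\le\rk(n,\sigma)\le C\,n\bar\sigma^p,
\qquad
\frac{c\,R(n,\sigma)}{(\log n)^C}\le\rp(n,\sigma)\le C\,R(n,\sigma).
\]
The logarithmic factor can be dropped when $\sigma\le\max\{n^{-1/p},n^{-1/(2s)}\}$.
\end{theorem}

\begin{corollary}[Critical noise level]\label{cor:main}
Let $0<\sigma_n\le\sigma_0$. Then $\rk(n,\sigma_n)$ stays bounded if and only if $\sigma_n=O(n^{-1/p})$, and $\rp(n,\sigma_n)$ stays bounded if and only if $\sigma_n=O(n^{-\gamma})$, where
\[
\gamma=\begin{cases}
1/p, & s\ge p/2,\\
1/4-(s-2)/(2p), & 2<s<p/2,\\
1/(2s), & s\le 2,\ s<p/2.
\end{cases}
\]
\end{corollary}

\begin{remark}
The second factor in \eqref{eq:R} is the price of not knowing the generator. The scheme of \cite{he} was not designed for condition i), and satisfies it only if $m\ge cn^2$. Indeed, its output never occupies both intervals of a pair, while a uniform column does so with probability close to one when $n^2/m$ is large. Its intervals must then have width $O(n^{-2})$. At the critical noise level ours have width of order $n^{-\gamma}$.
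\end{remark}

The proofs are completed in Appendix~\ref{app:main}, using the results below.

\subsection{Watermarking Tabular Data with Moment-Preserving Flows}
In a small cube, $\log f$ is close to a polynomial. The joint density of a few rows in that cube is therefore almost a function of their low-order moments. A map that preserves volume and these moments almost preserves the law of the rows, whatever $f$ is.

The next lemma supplies such maps, and shows that they can change the number of green rows. For an integer $j\ge0$, let $\mathsf s(j)=(-1)^{\text{sum of the binary digits of }j}$ be the Thue--Morse sign. Write $x^{(1)}$ for the first coordinate of $x$.

\begin{lemma}[Moment-preserving flow]\label{lem:flow}
There are integers $L$ and $u_0\ge\lceil s\rceil+2$, and a flow $(\Phi_t)$ on $([0,1)^p)^L$ generated by a smooth field with compact support in the interior, such that:
\begin{enumerate}
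\item[(a)] $\Phi_t$ preserves Lebesgue measure, and preserves $\sum_{i=1}^LQ(x_i)$ for every polynomial $Q$ of degree at most $\lceil s\rceil+1$. It moves only the coordinates $x_i^{(1)}$, each with speed at most $1$.
\item[(b)] For every $\omega=2^{-u}$ with integer $u\ge u_0$, the function $\sum_i\mathsf s(\lfloor x_i^{(1)}/\omega\rfloor)$ takes different values at $\Phi_{\omega/8}x$ and $\Phi_{-\omega/8}x$ for a set of $x$ of measure at least $c$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{\textbf{Moment-preserving green list watermark.}}\label{alg}
\KwIn{table $\X$; powers of two $\ell\le1$ and $w\le2^{-u_0}\ell$; marking rate $q\in(0,1]$.}
\KwOut{marked table $\Y$ and key $K=(K_b)$.}
\textbf{Block division:} Cut $[0,1)^p$ into $M=\ell^{-p}$ cubes of side $\ell$, called blocks. Cut each block along the first coordinate into slabs of width $w$, numbered $j=0,1,\dots$. Set $\psi=\mathsf s(j)$ on slab $j$.

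\textbf{Green list selection:} Independently for each block $b$, let $K_b=1,-1,0$ with probabilities $q/2,\,q/2,\,1-q$. Call $b$ active if $K_b\ne0$. Put $g=K_b\psi$ on $b$. The green set is $\{g=1\}$.

\textbf{Two candidates:} Split the rows of each block, in index order, into groups of $L$, leaving fewer than $L$ rows unchanged. Draw a fair sign $\zeta_I$ for each group $I$, and let $t_0=w/(8\ell)$. With the block rescaled to the unit cube, the first candidate applies $\Phi_{\zeta_It_0}$ to each group and the second applies $\Phi_{-\zeta_It_0}$.

\textbf{Embedding:} In each block, call the candidate with the larger sum of $\psi$ over its rows \emph{high} (the first, if tied), and the other \emph{low}. Output the high candidate if $K_b=1$, the low one if $K_b=-1$, and the original rows if $K_b=0$.
\end{algorithm}

\paragraph{An illustrative example}
Take one column and the three entries $(0.43,0.50,0.57)$. Two opposite rotations about the axis $(1,1,1)$ give $(0.42,0.53,0.55)$ and $(0.45,0.47,0.58)$. All three triples have the same sum and the same sum of squares. They therefore have the same likelihood under every Gaussian law. The editor outputs the candidate with more green entries, and to someone without the key this choice is a coin flip. Lemma~\ref{lem:flow} replaces the rotation in any dimension and for any degree.

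\paragraph{Tabular watermark with a total variation guarantee}
Write $\lambda=n\ell^p$ for the mean number of rows per block, and $\delta=\ell^s(w/\ell)^{s_*}$.

\begin{theorem}[Fidelity and undetectability]\label{thm:fid}
Algorithm~\ref{alg} changes only the first column, by at most $w/8$ per entry, and preserves all sample moments of degree at most $\lceil s\rceil+1$. For every $f\in\cF$,
\[
\mathrm{TV}\big(\mathrm{Law}(\Y),f^{\otimes n}\big)^2\le q^2M\big(e^{C\lambda\delta^2}-1\big).
\]
\end{theorem}
Lemma~\ref{lem:flow} and Theorem~\ref{thm:fid} are proved in Appendices~\ref{app:flow} and~\ref{app:fid}.

\section{Detection of the Watermark}
The detector tests
\begin{center}
$H_0$: the rows are independent of the key \quad vs.\quad $H_1$: they derive from the marked table.
\end{center}
Given rows $z_1,\dots,z_r$, let $T_b=\sum_{j:z_j\in b}\psi(z_j)$. The rows are flagged when
\begin{equation}\label{eq:test}
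S>\sqrt{2V\log(1/\alpha)},\qquad\text{where}\quad S=\sum_bK_bT_b,\quad V=\sum_b|K_b|T_b^2 .
\end{equation}
Here $S$ is the number of green rows minus the number of other rows in active blocks.

\begin{lemma}[Validity]\label{lem:valid}
For any fixed real numbers $(T_b)$, the event \eqref{eq:test} has probability at most $\alpha$.
\end{lemma}
\begin{proof}
Given the active set, the nonzero $K_b$ are independent fair signs. If $V>0$, apply Hoeffding's inequality. If $V=0$, then $S=0$.
\end{proof}

\section{Robustness of the Watermark}
We take slabs somewhat wider than the noise, and blocks large enough to hold at least one row on average. For a large constant $C_0$ and a small constant $c_1$, let $w$ and $\ell$ be the smallest powers of two with
\begin{equation}\label{eq:par}
w\ge C_0\sigma,\qquad \ell\ge\max(2^{u_0}w,h),\qquad\text{and let}\quad q=\min\Big\{1,\frac{c_1}{\sqrt n\,\delta}\Big\}.
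\end{equation}

\begin{theorem}[Robustness]\label{thm:rob}
For suitable constants $C_0,c_1,C$ and every $0<\sigma\le n^{-1/(2s+p)}$, Algorithm~\ref{alg} with parameters \eqref{eq:par} satisfies condition i). For every $f\in\cF$ and $r\ge CR(n,\sigma)$, the test \eqref{eq:test} flags the rows \eqref{eq:attack} with probability at least $1-\beta$ in each of these cases:
\begin{enumerate}
\item[(a)] The $\xi_j$ are i.i.d., independent of everything else, and have any law with $\E|\xi_j|\le\sqrt p\,\sigma$.
\item[(b)] $\sigma\le h/C$, and the $\xi_j$ are arbitrary vectors of length at most $\sigma$, chosen with knowledge of $f$, both tables, the sampled indices and the key.
\end{enumerate}
\end{theorem}

\begin{remark}
Every entry may be perturbed, and the scheme needs only the bound $\sigma$ on the noise. The proof is in Appendix~\ref{app:rob}. For $\sigma>n^{-1/(2s+p)}$ the rate \eqref{eq:R} equals $n\sigma^{p/2}$. It is attained in Appendix~\ref{app:main} by a different scheme, which uses the noise law.
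\end{remark}

\section{Limits of Post-Hoc Watermarks}
An editor can shuffle rows freely, so its effect must be measured after optimal matching.

\begin{theorem}[Rigidity]\label{thm:rigid}
For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds for $n\ge C_\epsilon$ and $0<d\le h$. For every editor satisfying condition i), there is an $f\in\cF$ under which, with probability at least $1-\eta-\epsilon$,
\[
\min_{\text{permutations }\pi}\ \sum_{i=1}^n\min\Big\{1,\frac{|Y_{\pi(i)}-X_i|^2}{d^2}\Big\}\le C_\epsilon\sqrt n\,d^{-s}.
\]
\end{theorem}

\begin{remark}
In the proof (Appendix~\ref{app:rigid}) we draw $f$ at random and read a table as a forecast of $f$, judged by a proper scoring rule. The editor knows $f$ only through $\X$, so a substantial edit worsens the forecast. An observer who knows $f$ notices once the loss exceeds the usual fluctuation of the score. The main difficulty is that nearby rows can hide each other's motion, which is what Algorithm~\ref{alg} exploits. We handle it with a multiscale score that, below scale $d$, charges only crowded windows.
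\end{remark}

Call an editor \emph{row-wise} if, given the key, it passes all rows independently through one Markov kernel. The element-wise editor of \cite{he} is an example. Such editors cannot gain from smoothness beyond $s=2$, in the following sense (Appendix~\ref{app:row}).

\begin{theorem}[Row-wise editing saturates]\label{thm:row}
Suppose $\alpha+\beta+3p\eta<1$. For every $s>0$, a scheme with a row-wise editor that satisfies i)--iii) has $r\ge c\sqrt n\,\sigma^2$.
\end{theorem}

\section{Conclusion}
For i.i.d.\ rows with a H\"older log-density in fixed dimension, a finished table can be marked so that it remains close in total variation to a genuine sample and the mark survives noise on every entry. Formula \eqref{eq:R} gives the best robustness against resampling with Gaussian noise, up to logarithms at the larger noise levels. For detection from boundedly many rows, post-hoc editing matches a known generator exactly when $s\ge p/2$.

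\appendix
\section{Related Works}\label{app:related}
\paragraph{Tabular watermarks}
Green lists come from text watermarking \cite{kgw}, and paired green and red intervals for tables come from \cite{he}. Later post-hoc schemes \cite{tabularmark,ngo,drw} analyze the distortion and robustness of particular constructions, and \cite{ramark} targets survival under retraining. Closest in aim is STAMP \cite{stamp}, which edits through an estimated distribution function and recovers the data distribution asymptotically. To our knowledge, these works neither bound the total variation distance of a whole edited table from a genuine sample nor prove robustness limits for all editors. The optimal schemes in \cite{heopt,multibit} use the source distribution or a sampler for it. Choosing among candidates by a keyed score is a standard device, used for tables by MUSE \cite{muse}. There the generator supplies the candidates, whereas we must create them from the table.

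\paragraph{Steganography}
Condition i) is a total variation form of Cachin's criterion \cite{cachin}. It concerns a single output, unlike the many-query computational notion of \cite{cgz}. Marking a secret fraction $q$ of the data at divergence cost $q^2$ is the mechanism of the square root law \cite{filler}. Black-box lower bounds \cite{dedic} concern unstructured sources accessed by sampling. For unknown i.i.d.\ sources one can hide information in the order of the samples \cite{ryabko}, but \eqref{eq:attack} destroys that order. Our scheme for large noise adapts spread-transform dither modulation \cite{chen}.

\paragraph{Modifying samples from unknown distributions}
Sample amplification \cite{amp1,amp2} faces the same observer who knows $f$, and asks for more samples instead of displaced ones. Resampling given sufficient statistics is used there, in co-sufficient sampling \cite{barber}, and in disclosure control \cite{burridge}. We use it locally, by means of Nambu's flows \cite{nambu}. The converse combines the Bregman form of proper scoring rules \cite{savage} with integration by parts in the parameter, as in fingerprinting arguments \cite{dwork}. Its quadratic case is the Hyv\"arinen score \cite{hyv} of the posterior.

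\section{Proof of Main Theorems}
Every $f\in\cF$ has $e^{-A}\le f\le e^A$ and $\|f\|_{C^s}\le C$. The \emph{label} of a row is the block containing it, and $N_b$ is the number of rows with label $b$. We use the following standard facts.
\begin{itemize}
\item \emph{Prouhet} \cite{allouche}: $\sum_{0\le j<2^u}\mathsf s(j)Q(j)=0$ for every polynomial $Q$ of degree less than $u$.
\item \emph{Negative association} \cite{na}: nondecreasing functions of two distinct multinomial counts have nonpositive covariance.
\item \emph{Khintchine}: $\E|\sum_i\zeta_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for independent fair signs $\zeta_i$.
\item \emph{Efron--Stein} \cite{blm}: if $U$ is a function of independent variables and $U_i$ is any function of all but the $i$-th, then $\Var U\le\sum_i\E(U-U_i)^2$.
\item \emph{Bernstein}: a trigonometric polynomial $u$ of degree at most $N$ in each variable has $\|\partial_ju\|_\infty\le2\pi N\|u\|_\infty$. Hence $\|u\|_{C^s}\le CN^s\|u\|_\infty$, and $\|u\|_\infty$ is at most twice the maximum of $|u|$ on a grid of $(CN)^p$ points.
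\item \emph{Co-coercivity}: if $G$ is convex with $\kappa$-Lipschitz gradient and $B_G(t,u)=G(t)-G(u)-\nabla G(u)\cdot(t-u)$, then $|\nabla G(t)-\nabla G(u)|^2\le2\kappa B_G(t,u)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
\begin{proof}
Let $Q_1,\dots,Q_J$ be the monomials of degree at most $\lceil s\rceil+1$ that are divisible by $x^{(1)}$. Put $L=J+2$, $v_i=x_i^{(1)}$ and $m_j(x)=\sum_{i=1}^LQ_j(x_i)$. For a smooth function $\Theta$ with compact support in $(0,1)^{pL}$, let $v_i$ move with velocity
\[
F_i=\det(e_i,\nabla_vm_1,\dots,\nabla_vm_J,\nabla_v\Theta),
\]
and keep all other coordinates fixed. The field $F$ has compact support. It is divergence-free because the form $dm_1\wedge\dots\wedge dm_J\wedge d\Theta$ in the variables $v$ is closed. Also $F\cdot\nabla_vm_j=0$, as this is a determinant with a repeated column. Sums of monomials not involving $x^{(1)}$ are trivially preserved.

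The polynomials $\partial_1Q_j$ are linearly independent. So there are interior points $x_2,\dots,x_{J+1}$ for which the matrix $(\partial_1Q_j(x_i))$ is invertible. Add any interior points $x_1,x_L$, and take $\Theta=v_L$ near this configuration. There $F_1$ is, up to sign, the determinant of that matrix. Multiply $\Theta$ by a constant so that $|F_i|\le1$ everywhere and $F_1>0$ at the configuration. This proves (a).

There are now constants $a,\nu\in(0,1)$ and a cube $\mathcal Q\subset(0,1)^{pL}$ of side $a$ such that $F_1\ge\nu$ within $\ell^\infty$-distance $a$ of $\mathcal Q$. Choose $u_0\ge\lceil s\rceil+2$ with $2^{-u_0}\le a/8$. Consider the $x\in\mathcal Q$ for which $v_1$ is at distance less than $\nu\omega/8$ from an odd multiple of $\omega$, and every other $v_i$ is at distance more than $\omega/8$ from $\omega\mathbb Z$. These conditions have period $2\omega\le a/4$, so they hold on a set of measure at least $c$. For such $x$, each of the rows $2,\dots,L$ lies in the same slab at times $\pm\omega/8$. Row $1$ lies in slab $2j$ at one time and in slab $2j+1$ at the other, for some $j$. Since $\mathsf s(2j+1)=-\mathsf s(2j)$, part (b) follows.
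\end{proof}

\subsection{Proof of Theorem~\ref{thm:fid}}\label{app:fid}
\begin{proof}
The first sentence follows from Lemma~\ref{lem:flow}(a). The editor also preserves labels.

Given $\X$, the signs $\zeta_I$ and the active set, each active block chooses between its two candidates by an independent fair coin. The signs actually applied to the groups are thus $\pm(\zeta_I)$ in each block. They are independent fair signs, independent of $\X$. Hence, given the labels and the active set, the groups and leftover rows of $\Y$ are independent.

Fix a group in an active block with corner $x_b$, and use rescaled coordinates. Since $\Phi_t$ preserves volume, the ratio of the group's output density to its input density at $y$ is
\[
\tfrac12\big(e^{U(t_0)-U(0)}+e^{U(-t_0)-U(0)}\big),\qquad U(t)=\sum_{i=1}^L\log f\big(x_b+\ell(\Phi_ty)_i\big).
\]
Subtract from $\log f$ its Taylor polynomial of degree $\lceil s\rceil-1$ at $x_b$. By Lemma~\ref{lem:flow}(a), this changes $U$ by a constant. In rescaled coordinates the remainder has $C^s$ norm at most $C\ell^s$, and the trajectories have bounded velocity and acceleration. Therefore
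\[
|U(\pm t_0)-U(0)|\le C\ell^st_0^{\min(s,1)},\qquad |U(t_0)+U(-t_0)-2U(0)|\le C\ell^st_0^{s_*}.
\]
Expanding the exponentials and using $2\min(s,1)\ge s_*$, we see that the ratio is $1+O(\delta)$. We record the conclusion.
\begin{quote}
$(\star)$ Given the labels and the active set, the groups and leftover rows of $\Y$ are independent. Each has the conditional density of the same rows of $\X$, multiplied by $1+O(\delta)$.
\end{quote}

Now condition only on the labels. Blocks are independent. Block $b$ has law $(1-q)P_b+qP_b'$, where $P_b$ is its law under $\X$ and $\chi^2(P_b'\|P_b)\le(1+C\delta^2)^{N_b}-1$. The Kullback--Leibler divergence of this mixture from $P_b$ is at most $q^2\chi^2(P_b'\|P_b)$. Since $N_b$ is binomial with mean at most $e^A\lambda$, the chain rule gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Law}(\Y)\,\|\,f^{\otimes n}\big)\le q^2\sum_b\E\big[(1+C\delta^2)^{N_b}-1\big]\le q^2M\big(e^{C\lambda\delta^2}-1\big).
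\end{equation}
Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rob}}\label{app:rob}
\begin{proof}
In this proof $c,C$ do not depend on $C_0$ or $c_1$, while $C'$ may depend on $C_0$. We have $\lambda\ge1$ and $\delta\le\ell^s$. Since $\sigma\le n^{-1/(2s+p)}$, we also have $\lambda\ell^{2s}\le C'$. Theorem~\ref{thm:fid} bounds the total variation distance by $C'q\sqrt n\,\delta\le C'c_1$, which is at most $\eta$ if $c_1$ is chosen small after $C_0$. Moreover $\sqrt n\,\delta\le C'\sqrt M$ and $M\to\infty$, so $qM\to\infty$ uniformly in $\sigma$. Finally, $\lambda/q$ is at most a constant multiple of $R(n,\sigma)$. It suffices to prove the power bound when $r$ exceeds a large multiple of $\lambda/q$.

Consider case (a). Write $P\varphi(y)=\E\varphi(y+\xi)$, which is a contraction on $L^1$ and $L^2$. Let $\psi_b=\psi1_b$ and $H_b=\sum_{i=1}^nP\psi_b(Y_i)$. Then $\E[S\mid\Y,K]=\frac rn\sum_bK_bH_b$. Let $\rho(y)$ be the probability that $y+\xi$ lies outside the slab of $y$. Then
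\begin{equation}\label{eq:leave}
\int_b\rho\le\ell^p\,\frac{\E\|\xi\|_1}{w}\le\frac{p\,\ell^p}{C_0},\qquad |P\psi_b-\psi|\le2\rho\ \text{ on } b.
\end{equation}

\emph{Step 1: second moments.} We claim that
\begin{equation}\label{eq:H}
\E\sum_b|K_b|H_b^2\le C'qM\lambda .
\end{equation}
Condition on the active set. By $(\star)$, the variance of $H_b$ given the labels has mean at most $Cn\|P\psi_b\|_2^2\le C\lambda$. By $(\star)$ and Jensen's inequality, the mean of $H_b$ given the labels has second moment at most
\[
2\E\Big(\sum_iP\psi_b(X_i)\Big)^2+C\delta^2\,\E\Big(\sum_i|P\psi_b(X_i)|\Big)^2\le C\Big(\lambda+n^2\Big(\int fP\psi_b\Big)^2+\delta^2\lambda^2\Big).
\]
By Prouhet's identity, $\psi_b$ is orthogonal to polynomials of degree less than $\lceil s\rceil$. Taylor's theorem gives $|\int fP\psi_b|=|\E\int\psi_b(z)f(z-\xi)\,dz|\le C\ell^{p+s}$. So the conditional second moment of $H_b$ is at most $C(\lambda+\lambda^2\ell^{2s})\le C'\lambda$, which proves \eqref{eq:H}.

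\emph{Step 2: the signal.} For a function $\varphi$, let $O_b(\varphi)$ be half the difference between the sums of $\varphi$ over the high and low candidates of block $b$. It does not depend on the key. Up to sign it equals $\sum_I\zeta_ID_I(\varphi)$, where $I$ runs over the groups of $b$, and $D_I(\varphi)$ is half the difference between the sums of $\varphi$ over group $I$ at times $t_0$ and $-t_0$. Given the labels, a group at either time has density within constant factors of the uniform density on $b^L$. Hence
\begin{equation}\label{eq:O}
\E\,O_b(\varphi)^2\le Cn\int_b\varphi^2 .
\end{equation}
We have $O_b(\psi)=|\sum_I\zeta_ID_I(\psi)|$. Each $D_I(\psi)$ is an integer, and is nonzero with probability at least $c$ by Lemma~\ref{lem:flow}(b). Khintchine's inequality gives $\E[O_b(\psi)\mid N_b]\ge c\lfloor N_b/L\rfloor^{1/2}$. Since $N_b$ is binomial with mean at least $e^{-A}\lambda$ and $\lambda\ge1$, it follows that $\E\,O_b(\psi)\ge c\sqrt\lambda$.

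Given the counts, the variables $|K_b|O_b(\psi)$ are independent. Their means are nondecreasing in $N_b$, because adding an independent symmetric term cannot decrease an expected absolute value. By negative association and \eqref{eq:O}, their sum has variance at most $CqM\lambda$. Its mean is at least $cqM\sqrt\lambda$. By \eqref{eq:leave} and \eqref{eq:O},
\[
\E\sum_b|K_b|\,|O_b(P\psi_b-\psi)|\le CqM\sqrt{\lambda/C_0}.
\]
For $C_0$ and $qM$ large, Chebyshev's and Markov's inequalities now show that
\begin{equation}\label{eq:sig}
\sum_b|K_b|\,O_b(P\psi_b)\ge cqM\sqrt\lambda\qquad\text{with probability at least }1-\beta/4.
\end{equation}

\emph{Step 3: interference between blocks.} Let $\mathcal G$ be generated by $\X$, the $\zeta_I$ and the active set. Then $H_b=E_b+\sum_{b'}K_{b'}O_{b'}(P\psi_b)$ with $E_b$ measurable with respect to $\mathcal G$. Expand $\sum_bK_bH_b$ in the independent signs of the active blocks. Its conditional mean is the left side of \eqref{eq:sig}, and its conditional variance is at most
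\[
\sum_b|K_b|\Big(E_b^2+2\sum_{b'\ne b}|K_{b'}|\,O_{b'}(P\psi_b)^2\Big)\le2\sum_b|K_b|\,\E[H_b^2\mid\mathcal G].
\]
Put $\mu=rq/\sqrt\lambda$. By \eqref{eq:H} and \eqref{eq:sig}, for large $qM$ we get $\E[S\mid\Y,K]\ge c\mu$ with probability at least $1-\beta/2$.

\emph{Step 4: resampling.} Given the active set, each $Y_i$ has density at most $C$, and so does each $Z_j$. Thus $Z_j$ lies in an active block with probability at most $Cq$. The $Z_j$ are i.i.d.\ given $(\Y,K)$, so by \eqref{eq:H},
\begin{equation}\label{eq:var}
\E\big(S-\E[S\mid\Y,K]\big)^2+\E V\le Crq+\frac{r^2}{n^2}\,C'qM\lambda=\mu^2\Big(\frac{C\lambda}{qr}+\frac{C'}{qM}\Big).
\end{equation}
When $qr/\lambda$ and $qM$ are large, the event \eqref{eq:test} therefore has probability at least $1-3\beta/4$. This proves (a).

In case (b), take the constant in the statement so large that $2^{u_0}w\le h$. Then $\lambda\le2^p$. Apply the argument above with $\xi=0$. A perturbation changes the value of $g$ at a sampled row only if that row is within $\sigma$ of the boundary of a slab of an active block. This has probability at most $Cq/C_0$. So the expected change in $S$ is at most $Crq/C_0\le C\mu/C_0$, which is an arbitrarily small fraction of the signal when $C_0$ is large. Also, $|T_b|$ is at most the number of sampled rows labelled by $b$ or an adjacent block. That number is independent of the key and has second moment at most $C(r/n+r^2/n^2)$. Hence the bound on $\E V$ in \eqref{eq:var} still holds, and (b) follows.
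\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
We first prove a lemma for exponential families. For a bounded map $\Psi:\mathbb T^p\to\mathbb R^D$, consider the densities $f_\theta=\exp(\theta\cdot\Psi-\Lambda(\theta))$. Let the coordinates of $\theta$ be i.i.d.\ with density $\varpi$, which is either standard normal or proportional to $(1-t^2)_+^2$. Given $\theta$, let $\X\sim f_\theta^{\otimes n}$. For a convex $G$ with $\kappa$-Lipschitz gradient, define
\begin{gather*}
\bt(\mathbf x)=\sum_i\Psi(x_i),\qquad W=n\nabla\Lambda(\theta)-\big((\log\varpi)'(\theta_k)\big)_k,\\
\cS(\theta,\mathbf x)=G(\bt(\mathbf x))+\nabla G(\bt(\mathbf x))\cdot(W-\bt(\mathbf x)),\qquad v^2=\E\Var\big(\cS(\theta,\X)\mid\theta\big).
\end{gather*}

\begin{lemma}[Scoring rule bound]\label{lem:score}
Suppose that $\PP(f_\theta\notin\cF)\le\epsilon$ and that, with probability at least $1-\epsilon$,
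\begin{equation}\label{eq:curv}
\E\big[n\nabla^2\Lambda(\theta)-\operatorname{diag}\big((\log\varpi)''(\theta_k)\big)\,\big|\,\X\big]\preceq\Gamma I
\end{equation}
for a number $\Gamma$. Then every editor satisfying condition i) has, with probability at least $1-\eta-5\epsilon$,
\[
B_G\big(\bt(\X),\bt(\Y)\big)\le4v/\sqrt\epsilon+2\Gamma\kappa/\epsilon .
\]
\end{lemma}
\begin{proof}
The gradient of the log-posterior density of $\theta$ is $\bt(\X)-W$. The posterior density and its gradient vanish at the boundary of the support, or decay rapidly at infinity. So the Hessian of the density integrates to zero. This says that the left side of \eqref{eq:curv} equals $\E[(W-\bt(\X))(W-\bt(\X))^\top\mid\X]$.

Write $B=B_G(\bt(\X),\bt(\Y))$. Direct expansion gives
\[
\cS(\theta,\X)-\cS(\theta,\Y)=B+\Xi,\qquad \Xi=\big(\nabla G(\bt(\X))-\nabla G(\bt(\Y))\big)\cdot\big(W-\bt(\X)\big).
\]
The editor does not know $f$, so $\Y$ and $\theta$ are independent given $\X$. On the event \eqref{eq:curv}, co-coercivity gives $\E[\Xi^2\mid\X,\Y]\le2\Gamma\kappa B$. With probability at least $1-2\epsilon$ we thus have $|\Xi|\le(2\Gamma\kappa B/\epsilon)^{1/2}\le B/2+\Gamma\kappa/\epsilon$.

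By Chebyshev's inequality, $\cS(\theta,\X)$ is within $v/\sqrt\epsilon$ of $\E[\cS(\theta,\X)\mid\theta]$, except with probability $\epsilon$. Apply condition i) for each $\theta$ with $f_\theta\in\cF$. It shows that $\cS(\theta,\Y)$ lies in the same interval, except with probability $\eta+2\epsilon$. Outside all these exceptional events, $B+\Xi\le2v/\sqrt\epsilon$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Constants may now depend on $\epsilon$, and it suffices to obtain probability $1-\eta-6\epsilon$. Decreasing $d$ by a factor of at most $2$, we may assume that $1/d$ is an integer. Put $Q=\sqrt n\,d^{-s}$. The claim is trivial if $Q\ge n$. So assume $Q<n$, which forces $s<p/2$.

\emph{Step 1: a multiscale family.} Fix $s'\in(s,p/2)$. Let $J$ be the largest integer with $2^{2Js'}\le n/Q$. For $0\le j\le J$, put $d_j=2^{-j}d$ and $a_j=c_0d^s2^{-js'}$, with $c_0$ a small constant. Since $d^{-2s}=Q^2/n$ and $p>2s'$,
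\begin{equation}\label{eq:J}
a_J^{-2}\le CQ,\qquad n2^{-Jp}\le CQ.
\end{equation}
Let $\chi:\mathbb R^p\to[0,1]$ be smooth, equal to $1$ on $[-2,2]^p$, and supported in $(-3,3)^p$. Define
\[
\phi(u)=\big(\tfrac34R_0\,\chi(u/6),\ \chi(u),\ \chi(u)u,\ \chi(u)|u|^2\big)\in\mathbb R^{p+3},
\]
where the constant $R_0$ is so large that $|\phi|\le R_0$. For each $j$ and each point $z$ of the grid of mesh $d_j$ in $\mathbb T^p$, give $\Psi$ the components $a_j\phi((x-z)/d_j)$. They vanish outside the \emph{window} $z+d_j(-18,18)^p$. The corresponding components of $\bt(\mathbf x)$ are $a_j\tau_{jz}(\mathbf x)$, where $\tau_{jz}(\mathbf x)=\sum_i\phi((x_i-z)/d_j)$.

Use the prior $\varpi\propto(1-t^2)_+^2$. Windows of one level have bounded overlap, so
\[
\|\theta\cdot\Psi\|_{C^s}\le C\sum_ja_jd_j^{-s}=Cc_0\sum_j2^{-j(s'-s)}.
\]
Also $|\Lambda(\theta)|\le\|\theta\cdot\Psi\|_\infty$. For small $c_0$, every $f_\theta$ therefore lies in $\cF$.

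\emph{Step 2: condition \eqref{eq:curv} holds with $\Gamma=C$.} The matrix $\nabla^2\Lambda$ is the covariance of $\Psi$ under $f_\theta$. For a unit vector $u$, bounded overlap and Cauchy--Schwarz across levels give $n\int(u\cdot\Psi)^2f_\theta\le Cn\sum_ja_j^2d_j^p\le C$.

With probability $1-o(1)$, every cube of side $36h$ contains at most $\log n$ rows, by a binomial tail bound and a union bound over $O(n)$ larger cubes. On that event, for all $k$ and $\theta$,
\[
|\partial_k(\theta\cdot\bt(\X)-n\Lambda(\theta))|\le Ch^s\log n\le1 .
\]
The posterior density of $\theta_k$ given the other coordinates is then at most $e^2\varpi$. Since $\int|(\log\varpi)''|\varpi<\infty$, the diagonal term in \eqref{eq:curv} is bounded too. We also note that $\E W_k^2\le C$ for every $k$.

\emph{Step 3: the score.} Put $G_0(\tau)=|\tau|^2$, and $G_j(\tau)=(|\tau|-R_0)_+^2$ for $j\ge1$. Let $G(t)=\sum_{j,z}G_j(t_{jz}/a_j)$. Each $G_j$ is convex with $2$-Lipschitz gradient, so $\kappa\le CQ$ by \eqref{eq:J}.

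Write $\cS=\sum_j\cS_j$ by levels. A window $(j,z)$ containing $N$ rows contributes a term of size at most $CN^2(1+|W_{jz}|/a_j)$. If $j\ge1$ and $N\le1$ the term is zero, because $|\tau_{jz}|\le R_0$. Deleting a row affects only the boundedly many windows of level $j$ that contain it. Given that a window contains that row, $N-1$ is binomial with mean at most $Cnd_j^p\le C2^{-jp}$. Hence the conditional mean of $N^41\{j=0\text{ or }N\ge2\}$ is at most $C2^{-jp}$. The Efron--Stein inequality yields
\[
\E\Var(\cS_j\mid\theta)\le Cn\sum_zd_j^p\,2^{-jp}\,\E\big(1+|W_{jz}|^2/a_j^2\big)\le Cn2^{-jp}a_j^{-2}\le CQ^22^{-j(p-2s')}.
\]
Summing square roots gives $v\le CQ$. By Lemma~\ref{lem:score}, with probability at least $1-\eta-5\epsilon$,
\begin{equation}\label{eq:breg}
\sum_{j,z}B_{G_j}\big(\tau_{jz}(\X),\tau_{jz}(\Y)\big)\le CQ .
\end{equation}

\emph{Step 4: a window for each row.} Let $\rho_i$ be the $\ell^\infty$-distance from $X_i$ to the nearest other row of $\X$. Set aside the rows with $\rho_i<4d_J$. Their expected number is at most $Cn^2d_J^p\le CQ$ by \eqref{eq:J}. So there are at most $CQ$ of them, with probability at least $1-\epsilon$.

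For every other row $i$, let $j=j(i)$ be the smallest level with $\rho_i\ge4d_j$, and let $z$ be a grid point of that level nearest to $X_i$. Distinct rows receive distinct pairs $(j,z)$. Put $e_i=|\tau_{jz}(\X)-\tau_{jz}(\Y)|$. We claim that the $(j,z)$ term of \eqref{eq:breg} is at least $c\min(1,e_i^2)$.

For $j=0$ the term equals $e_i^2$. For $j\ge1$, minimality gives $\rho_i<8d_j$. Then two rows have $\chi((x-z)/(6d_j))=1$, and so $|\tau_{jz}(\X)|\ge\frac32R_0$. The Hessian of $G_j$ is at least $\frac25I$ where $|\tau|\ge\frac54R_0$. Let $\varphi$ be $G_j$ along the unit-speed segment from $\tau_{jz}(\X)$ to $\tau_{jz}(\Y)$. The term equals $\int_0^{e_i}t\varphi''(t)\,dt\ge\frac15\min(e_i,R_0/4)^2$, as claimed. All terms of \eqref{eq:breg} are nonnegative, so
\begin{equation}\label{eq:e}
\sum_i\min(1,e_i^2)\le CQ.
\end{equation}

\emph{Step 5: the matching.} Fix such a row $i$, and put $u=(X_i-z)/d_j$ and $y_l=(Y_l-z)/d_j$. We have $\chi(u)=1$, and $\chi((X_{i'}-z)/d_j)=0$ for all $i'\ne i$. Bounded linear combinations of the last $p+2$ components of $\tau_{jz}$ therefore give
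\[
\Big|\sum_l\chi(y_l)-1\Big|\le e_i,\qquad\Big|\sum_l\chi(y_l)(y_l-u)\Big|\le Ce_i,\qquad\sum_l\chi(y_l)|y_l-u|^2\le Ce_i .
\]
By the third bound, the rows with $|y_l-u|\ge1$ contribute at most $Ce_i$ to the first two sums. The rows with $|y_l-u|<1$ have $\chi(y_l)=1$. So if $e_i$ is below a small constant, exactly one row $Y_l$ is at distance less than $d_j$ from $X_i$, and it satisfies $|Y_l-X_i|\le Cd_je_i$. Match it to $X_i$.

The balls of radius $d_{j(i)}$ around the $X_i$ are disjoint, so this matching is injective. By \eqref{eq:e}, its cost is at most $CQ$ and it leaves at most $CQ$ rows unmatched. Complete it arbitrarily, at cost at most $1$ per row. The bound thus holds with probability at least $1-\eta-6\epsilon$ on average over $\theta$, and hence for some $\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}
Let $\mu_{\Y}$ be the density of one row \eqref{eq:attack} given $\Y$, and define $\mu_\X$ in the same way from $\X$. Write $d_H^2(\mu,\mu')=\int(\sqrt\mu-\sqrt{\mu'})^2$. By joint convexity and the Hellinger distance between Gaussians, every permutation $\pi$ satisfies
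\begin{equation}\label{eq:hel}
d_H^2(\mu_\X,\mu_\Y)\le\frac1n\sum_i\min\Big\{2,\frac{|Y_{\pi(i)}-X_i|^2}{4\sigma^2}\Big\}.
\end{equation}

\begin{lemma}\label{lem:red}
Let a scheme satisfy ii), and iii) for a given $f$. Suppose that under this $f$ we have $d_H^2(\mu_\X,\mu_\Y)\le x$ with probability at least $1-\eta'$, where $\alpha+\beta+\eta'<1$. Then $r\ge(1-\alpha-\beta-\eta')^2/x$.
\end{lemma}
\begin{proof}
A sample of $r$ rows from $\mu_\X$ is independent of the key, so it is flagged with probability at most $\alpha$. Given $(\X,\Y,K)$, we have $\mathrm{TV}(\mu_\X^{\otimes r},\mu_\Y^{\otimes r})\le\sqrt r\,d_H(\mu_\X,\mu_\Y)$. Hence $1-\beta\le\alpha+\eta'+\sqrt{rx}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $\epsilon=(1-\alpha-\beta-\eta)/7$.

\emph{Known density.} Take $f=1$. Then $\E\|\mu_\X-1\|_2^2\le C/(n\sigma^p)$. By Markov's inequality and condition i), both $\|\mu_\X-1\|_2^2$ and $\|\mu_\Y-1\|_2^2$ are at most $C/(n\sigma^p)$ with probability at least $1-\eta-2\epsilon$. Since $d_H(\mu,1)\le\|\mu-1\|_2$, Lemma~\ref{lem:red} gives $r\ge cn\sigma^p$. As $r\ge1$, we conclude that $\rp\ge\rk\ge cn\bar\sigma^p$. This also settles the post-hoc bound, without logarithms, when $h<\sigma\le n^{-1/(2s)}$, because there $R=n\sigma^p$.

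\emph{Small noise, $\sigma\le h$.} For any $d\in[\sigma,h]$, Theorem~\ref{thm:rigid} and \eqref{eq:hel} give an $f$ under which
\[
d_H^2(\mu_\X,\mu_\Y)\le\frac Cn\cdot\frac{d^2}{\sigma^2}\cdot\sqrt n\,d^{-s}
\]
with probability at least $1-\eta-\epsilon$. Hence $r\ge c\sqrt n\,\sigma^2d^{s-2}$. Take $d=\sigma$ if $s\le2$, and $d=h$ otherwise. Together with $r\ge1$, this gives $\rp\ge cR(n,\sigma)$.

\emph{The range $h<\sigma\le h\log^2n$.} A detector can add Gaussian noise itself, so $\rp$ is nondecreasing in $\sigma$. Thus $\rp(n,\sigma)\ge cR(n,h)\ge cR(n,\sigma)/(\log n)^C$.

\emph{Large noise.} It remains to treat $\sigma>h\log^2n$ with $\sqrt n\,\sigma^s>1$. Let $N=\lceil\sigma^{-1}\log n\rceil$. Let $\mathbf e(x)\in\mathbb R^D$ list the orthonormal functions $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$, with one $k\in\mathbb Z^p$ from each pair $\pm k$ and $0<\|k\|_\infty\le N$. Then $D\le(3N)^p\le Cn$ and $|\mathbf e(x)|^2=D$. Put $\tau(\mathbf x)=\sum_i\mathbf e(x_i)$. We apply Lemma~\ref{lem:score} with the Gaussian prior and
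\[
\Psi=a\,\mathbf e,\qquad a=\frac{1}{N^s\sqrt D\,\log n},\qquad G(t)=\frac{|t|^2}{a^2}.
\]
Here $\kappa=2/a^2$ and $B_G(\bt(\X),\bt(\Y))=|\tau(\X)-\tau(\Y)|^2$.

Each value $\theta\cdot\Psi(x)$ is centered normal with standard deviation $N^{-s}/\log n$. By Bernstein's inequality and a union bound, $\PP(f_\theta\notin\cF)\le e^{-c\log^2n}$. We have $\nabla^2\Lambda\preceq e^Aa^2I$ when $f_\theta\in\cF$, and $\nabla^2\Lambda\preceq I$ always. Also $\PP(f_\theta\notin\cF\mid\X)\le1/n$ with probability $1-o(1)$. So \eqref{eq:curv} holds with $\Gamma=2+e^Ana^2$.

Let $\bar\tau=\tau(\X)-\E[\tau(\X)\mid\theta]$. Up to a function of $\theta$ alone, $\cS(\theta,\X)$ equals $-|\bar\tau|^2+2\theta\cdot\bar\tau/a$. If $f_\theta\in\cF$, the covariance $\Sigma$ of $\mathbf e$ satisfies $\Sigma\preceq e^AI$. Splitting $|\bar\tau|^2$ into diagonal and off-diagonal terms over rows, we get
\[
\Var(|\bar\tau|^2\mid\theta)\le16nD^2+2n^2\operatorname{tr}\Sigma^2\le Cn^2D,\qquad\Var(\theta\cdot\bar\tau\mid\theta)\le Cn|\theta|^2 .
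\]
For all other $\theta$, the conditional variance of $\cS$ is at most $n^C(1+|\theta|^2)$, which contributes $o(1)$ to $v^2$. Hence $v\le C(n\sqrt D+\sqrt{nD}/a)$. With probability at least $1-\eta-5\epsilon$, Lemma~\ref{lem:score} gives
\[
|\tau(\X)-\tau(\Y)|^2\le C\big(n\sqrt D+\sqrt{nD}/a+a^{-2}\big).
\]

Since $n\sigma^p\ge\log^2n$, with probability $1-o(1)$ we have $f_\theta\in\cF$ and every grid cube of side $1/\lceil1/\sigma\rceil$ contains at least $cn\sigma^p$ rows. Then $\mu_\X\ge c$. Gaussian noise multiplies the $k$-th Fourier coefficient by $e^{-2\pi^2\sigma^2|k|^2}$, so frequencies with $\|k\|_\infty>N$ contribute at most $n^{-2}$ to $\|\mu_\X-\mu_\Y\|_2^2$. By Parseval's identity,
\[
d_H^2(\mu_\X,\mu_\Y)\le C\,\frac{|\tau(\X)-\tau(\Y)|^2+1}{n^2}\le\frac{(\log n)^C}{n\sigma^p}\Big(\sigma^{p/2}+\frac1{\sqrt n\,\sigma^s}+\frac1{n\sigma^{2s}}\Big)\le\frac{3(\log n)^C}{R(n,\sigma)}.
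\]
For some $f_\theta\in\cF$ this holds with probability at least $1-\eta-6\epsilon$. Lemma~\ref{lem:red} concludes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For $\sigma\le n^{-1/(2s+p)}$, the post-hoc bound follows from Theorem~\ref{thm:rob}(a) and Lemma~\ref{lem:valid}. In the two remaining cases we keep $w$ and $\ell$ from \eqref{eq:par} and the notation of Appendix~\ref{app:rob}. Choosing $\sigma_0$ small after $C_0$ makes $M$ as large a constant as we need.

\emph{Known density.} Take $q=1$, and make each row its own group. Replace its positions at times $\pm t_0$ by two independent draws from $f$ conditioned on its block. As in Appendix~\ref{app:fid}, the applied signs are fair and independent of these draws, so $\Y\sim f^{\otimes n}$ exactly. Let $m_b=\int fP\psi_b$, and replace $T_b$ by $T_b-rm_b$ in \eqref{eq:test}. Lemma~\ref{lem:valid} still applies. In the power proof, $H_b$ becomes $H_b-nm_b$. This is a centered i.i.d.\ sum with variance at most $C\lambda$, so \eqref{eq:H} holds for every $\sigma\le\sigma_0$. The two draws have bounded densities relative to the uniform law on the block, and have different values of $\psi$ with probability at least $c$. Steps 2--4 are therefore unchanged, and $r\le C\lambda\le Cn\bar\sigma^p$ rows suffice.

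\emph{Post-hoc, $\sigma>n^{-1/(2s+p)}$.} Take $q=c_1/\sqrt M$ and $\Delta=q/\sqrt\lambda$. Add to the key an independent offset $o$, uniform on $[0,\Delta)$. Flag the rows when $S/r-o$ is within $\alpha\Delta/2$ of $\Delta\mathbb Z$. For fixed rows this has probability $\alpha$.

Let $\bar g(\mathbf x)=\frac1n\sum_iPg(x_i)$. The editor computes the $t\in[0,\lambda^{-1/2})$ for which $\bar g(\X)+qt\equiv o\pmod\Delta$. For each row in an active block, it draws $U_i$ uniformly from the green half of that block, and replaces $X_i$ by $U_i$ independently with probability $t$.

Because $o$ is uniform, $t$ is independent of $\X$ and $(K_b)$. Given $t$, the labels and $(K_b)$, the rows are independent, and each has density ratio $1+O(\lambda^{-1/2})$ to the corresponding row of $\X$. By convexity of the divergences, \eqref{eq:kl} holds with $\lambda^{-1/2}$ in place of $\delta$. The divergence is at most $Cq^2M=Cc_1^2$, which gives condition i) for small $c_1$.

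For the power, let $\mathcal A$ be the set of rows in active blocks, and put $\hat q=\frac1n\sum_{i\in\mathcal A}(Pg(U_i)-Pg(X_i))$. Since $g(U_i)=1$ and $|Pg-g|\le2\rho$,
\[
|\hat q-q|\le\Big|\frac{|\mathcal A|}n-q\Big|+\Big|\frac1n\sum_ig(X_i)\Big|+\frac2n\sum_{i\in\mathcal A}\big(\rho(U_i)+\rho(X_i)\big).
\]
The $K_b$ are independent of each other and of $\X$. So each of the first two terms has second moment at most $q\sum_b\E N_b^2/n^2\le Cq/M$. The third has mean at most $Cq/C_0$ by \eqref{eq:leave}. Next, $\bar g(\Y)-\bar g(\X)-t\hat q$ is a centered sum over the replacement coins, with second moment at most $4q/n=4\Delta^2/(qM)$. Finally $\E(S/r-\bar g(\Y))^2\le Cq/r$, as in Step 4 of Appendix~\ref{app:rob}. Altogether,
\[
\E\big|S/r-\bar g(\X)-qt\big|\le C\Delta\Big(\frac1{C_0}+\frac1{\sqrt{qM}}+\sqrt{\frac{\lambda}{qr}}\Big),
\]
with $C$ independent of $C_0$. This is at most $\alpha\beta\Delta/2$ when $C_0$, $qM=c_1\sqrt M$ and $qr/\lambda$ are large. Markov's inequality gives power $1-\beta$ with $r\le C\lambda\sqrt M\le Cn\sigma^{p/2}=CR(n,\sigma)$.
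\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The claim about $\rk$ is immediate. If $s\ge p/2$, then $\sigma_n=O(h)$ gives $R=O(1)$, and the converse follows from $\rp\ge\rk$. If $s<p/2$, then $\rp(n,h)\ge c\sqrt n\,h^s\to\infty$. By monotonicity in $\sigma$, and since $\gamma>1/p$, only $\sigma_n\le h$ needs to be considered. There $\rp$ is within constant factors of $\max\{1,\sqrt n\,h^s(\sigma_n/h)^{s_*}\}=\max\{1,(n^\gamma\sigma_n)^{s_*}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:row}}\label{app:row}
\begin{proof}
Let $E_K(x,dy)$ be the editing kernel. For $1\le j\le p$ and $k\in\{0,1,2\}$, put $c_{jk}(x)=\cos(2\pi x^{(j)}+2\pi k/3)$. For a small constant $a>0$, the densities $f_{jk}=1+ac_{jk}$ lie in $\cF$. Let $m_{jk}(K)=\E[c_{jk}(Y_1)\mid K]$ under $f_{jk}$. Fix $\epsilon>0$ with $\alpha+\beta+3p(\eta+2\epsilon)+\epsilon<1$.

Under $f_{jk}$, the average of $c_{jk}(Y_i)$ is within $(\epsilon n)^{-1/2}$ of $m_{jk}(K)$, except with probability $\epsilon$. By condition i), it is within $(\epsilon n)^{-1/2}$ of $\int c_{jk}f_{jk}=a/2$, except with probability $\eta+\epsilon$. So with probability at least $1-3p(\eta+2\epsilon)$ over $K$, we have $|m_{jk}(K)-a/2|\le C/\sqrt n$ for all $j$ and $k$. Averaging over the three phases gives
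\[
\frac13\sum_km_{jk}(K)=\frac a2\iint\cos\big(2\pi(y^{(j)}-x^{(j)})\big)\,E_K(x,dy)\,dx .
\]
Since $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$, these keys satisfy $\iint|y-x|^2E_K(x,dy)\,dx\le C/\sqrt n$. Now take $f=1$. By \eqref{eq:hel} and Markov's inequality, $d_H^2(\mu_\X,\mu_\Y)\le C/(\sqrt n\,\sigma^2)$ with probability at least $1-3p(\eta+2\epsilon)-\epsilon$. Lemma~\ref{lem:red} finishes the proof.
\end{proof}

\section{Limitations and Future Work}
The results are asymptotic in $n$ with $p$ fixed. The constants from Lemma~\ref{lem:flow} are not optimized and may be very poor for large $p$ or $s$, and no experiments are reported. Undetectability is proved for one table per key, and validity is a probability over the key. The attacker chooses rows at random, and adversarial perturbations are covered only for $\sigma\le h/C$. A logarithmic gap remains when $\sigma>\max\{n^{-1/p},n^{-1/(2s)}\}$. Densities that vanish, categorical columns and adaptation to unknown $s$ are not treated.

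\end{document}
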